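# One signal prior for many corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior for signal restoration is meant to be learned once, from clean signals, and then used whatever the corruption. However, the best member of an imperfect model depends on the corruption, and it need not be the maximum likelihood estimate. We show that this dependence can be removed if the prior may leave the model. Given any $N$ denoising methods and $T$ samples from an arbitrary distribution of bounded $n$-dimensional signals, we construct a single prior whose posterior mean competes, at each noise level $\sigma$, with the method that is best for that level. Its expected excess squared error is $\sigma^2\sqrt n\,\log N/(T+1)$, up to logarithmic factors. This rate is optimal even if the noise level is known in advance. For $T=0$ the guarantee holds for every individual signal. There are also versions for missing data and for all linear inverse problems. The analysis rests on a sharp inequality, valid for arbitrary priors: one nat of log-likelihood is worth at most about $\sigma^2\sqrt n$ of denoising error.

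## 1 Introduction

### 1.1 Learned priors and signal restoration

There are two common ways of learning to restore signals. One trains a separate method for each corruption, such as noise of a given level, a given blur, or missing pixels. The other learns a prior from clean signals and handles every corruption by Bayes' rule. The second way is more flexible, but it is justified only when the prior is correct, and models of natural signals never are.

Hyvärinen (2006) asked how an imperfect prior should be fitted when the aim is restoration. He showed that for maximum a posteriori (MAP) denoising with infinitesimal gaussian noise, the right criterion is score matching (Hyvärinen, 2005) rather than likelihood. Other corruptions lead to other criteria. Ghosh et al. (2025) reach a related conclusion at finite noise in empirical Bayes. A special case without this conflict is that of linear restoration, where the optimal quadratic regularizer does not depend on the corruption (Alberti et al., 2021). In general, it seems that the prior has to be learned anew for each corruption, which defeats its purpose.

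### 1.2 Selecting vs. averaging models

Neither selection nor ordinary Bayesian averaging resolves the conflict.

**Example 1** Let the signal be $\mathbf s=\mathbf 0\in\mathbb R^n$, observed in white gaussian noise of variance $\sigma^2$. Let $q_1$ be the standard gaussian prior, and $q_2$ the point mass at $(b,\ldots,b)$ with $b^2=0.22$. Their posterior means have errors $\sigma^2/(1+\sigma^2)^2$ and $0.22$ per coordinate. Thus $q_1$ is better for small $\sigma$, and $q_2$ is better at $\sigma=1$. Yet at $\sigma=1$ the log-likelihood ratio of the noisy signal under $q_1$ against $q_2$, divided by $n$, tends to $\frac14+\frac{b^2}2-\frac12\log2>0$. So any mixture with fixed positive weights follows $q_1$, and it loses about $0.03n$.

### 1.3 A prior that is optimal for many corruptions

We ask whether one learned prior can do, for each corruption, as well as the best method in a given collection. The collection may contain the MAP estimators of a parametric model, or all weight settings of a neural network. We make no assumption on the distribution of the signals beyond boundedness.

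The answer is yes. For white gaussian noise we also find the optimal rate, up to logarithmic factors. There are three steps.

- We bound the excess restoration error of a prior by its deficit in log-likelihood (Theorem 1). The elementary conversion factor is of order $n$. For gaussian noise and for randomly missing coordinates we reduce it to order $\sqrt n$.
- We use this to construct the prior (Theorems 2–5). Even without data, there is a prior that matches, on every signal, every denoiser with a description of $o(\sqrt n)$ bits. If the competitors face slightly stronger noise, $o(n)$ bits are allowed.
- We show that no procedure improves the rate, even for a known noise level and a correct model (Theorem 6).

Our priors are used through their posterior means, while the competitors are arbitrary. We do not use MAP estimation for the learned prior, because the regularizer that reproduces a posterior mean must in general change with the noise level (Gribonval, 2011; Liang et al., 2026). The results are statistical, and we do not claim that the constructions are computationally efficient.

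## 2 Likelihood and restoration error

### 2.1 Data model

Signals lie in the cube $[0,1]^n$. We consider the following process.

1. Clean signals $\mathbf s(1),\ldots,\mathbf s(T)$ are drawn independently from an unknown distribution $p_0$.
2. A prior $\hat q$ is computed from them, possibly with randomization, without knowing which corruption will occur.
3. A new signal $\mathbf s\sim p_0$ passes through a corruption $K$, that is, a conditional distribution of an observation $\mathbf x$ given $\mathbf s$.
4. The signal is restored by the posterior mean $\mathbf m_{\hat q}(\mathbf x)$, computed from $\hat q$ and $K$.

A *method* is any measurable function $f$ from observations to the cube. Its error on a signal, and its average error, are

$$r_K(f,\mathbf s)=E\{\|f(\mathbf x)-\mathbf s\|^2\mid\mathbf s\},\qquad R_K(f,p)=\int r_K(f,\mathbf s)\,p(d\mathbf s).$$

When $f=\mathbf m_q$, we write $r_K(q,\mathbf s)$ and $R_K(q,p)$. For white gaussian noise the subscript is $\sigma$. Since the posterior mean is an orthogonal projection, every method $f$ satisfies

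$$R_K(q,p)-R_K(f,p)\le R_K(q,p)-R_K(p,p)=E_p\|\mathbf m_p(\mathbf x)-\mathbf m_q(\mathbf x)\|^2=:\mathcal E_K(p,q). \tag{1}$$

Below, $C$ and $c$ denote positive absolute constants.

### 2.2 The value of one nat

The deficit of $q$ in expected log-likelihood is the Kullback–Leibler divergence $D(p\|q)$. For white gaussian noise, Verdú (2010) showed that it controls the excess error *integrated* over signal-to-noise ratios:

$$\int_0^\infty \mathcal E_{1/\sqrt t}(p,q)\,dt= 2D(p\|q). \tag{2}$$

We use (2) only for finitely supported distributions. It gives no bound at a particular noise level, since the integrand can have narrow peaks. The next theorem, proven in Appendix A, limits their height.

**Theorem 1** *Let $p$ and $q$ be distributions on the cube, with $D=D(p\|q)$ finite.*

*(a) For white gaussian noise of any variance $\sigma^2$, and any $\ell\ge1$,*

$$\mathcal E_\sigma(p,q)\le\sigma^2\,(6\sqrt{n\ell}+24\ell)\,(D+e^{-\ell}). \tag{3}$$

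*This holds also for arbitrary bounded supports in $\mathbb R^n$.*

*(b) If each coordinate is observed independently with probability $\beta\in(0,1)$ and is otherwise missing, then $\mathcal E_K(p,q)\le\frac14\sqrt{n(1-\beta)/\beta}\;D$.*

*(c) For any corruption, $\mathcal E_K(p,q)\le nD/2$.*

Part (c) is Pinsker's inequality. The main point is (a), which gives $\mathcal E_\sigma\le30\sigma^2\sqrt n\,(D+1)$ with no smoothness, convexity or independence assumption. The factor $\sqrt n$ is the size of the fluctuations of the noise energy, and Section 5 shows that it cannot be reduced.

## 3 Proposal of estimator

### 3.1 Comparisons

In this section the signals lie in a finite subset $\mathcal S$ of the cube, as digital signals do. Section 4 removes this restriction. Put

$$\eta=\frac1{T+1},\qquad \ell=1+\log(T+1),\qquad \Lambda=6\sqrt{n\ell}+24\ell .$$

A *comparison with rate* $\lambda>0$ is a real function $g(q,\mathbf s)$ of a strictly positive prior $q$ on $\mathcal S$ and a signal $\mathbf s$. It must be continuous in $q$ and satisfy

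$$E_p\,g(q,\mathbf s)\le\lambda\,[D(p\|q)+\eta]\quad\text{for all } p,q. \tag{4}$$

By (1) and Theorem 1, the difference $r_K(q,\mathbf s)-r_K(f,\mathbf s)$ is a comparison for every method $f$. Its rate is $\sigma^2\Lambda$ for gaussian noise, $\frac14\sqrt{n(1-\beta)/\beta}$ for missing coordinates, and $n/2$ in general. For a positive model prior, the log-likelihood difference $\log p(\mathbf s|\boldsymbol\theta)-\log q(\mathbf s)$ is a comparison with rate 1.

Write $G=g/\lambda-\eta$. Taking $p$ proportional to $q\,e^{g/\lambda}$ in (4) gives

$$\sum_{\mathbf s}q(\mathbf s)\,e^{G(q,\mathbf s)}\le1. \tag{5}$$

So the signals on which a method clearly beats the posterior mean have exponentially small prior probability. Their probability can therefore be raised at almost no cost to the other signals. We look for a prior at which no such improvement remains.

### 3.2 Balancing the comparisons

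Let $g_1,g_2,\ldots$ be a finite or countable list of comparisons, with rates $\lambda_j$. Assign them code lengths $k_j$ such that $\sum_je^{-k_j}\le1$. For $t=1,\ldots,T+1$, define the weights

$$w_j(t)=\exp\Big(-k_j+\sum_{u<t}G_j(q_u,\mathbf s(u))\Big),$$

and choose a strictly positive prior $q_t$ such that

$$\sum_jw_j(t)\,e^{G_j(q_t,\mathbf s)}\le e^{\eta}\sum_jw_j(t)\quad\text{for every }\mathbf s\in\mathcal S. \tag{6}$$

The estimate $\hat q$ is one of $q_1,\ldots,q_{T+1}$, chosen uniformly at random. Appendix B proves the following.

**Theorem 2** *A prior satisfying (6) always exists. For every $p_0$ on $\mathcal S$ and every $j$,*

$$E\{E_{p_0}\,g_j(\hat q,\mathbf s)\}\le\frac{\lambda_j(k_j+2)}{T+1}. \tag{7}$$

*If $T=0$, then $\hat q$ is not random, and $g_j(\hat q,\mathbf s)\le\lambda_j(k_j+2)$ for every signal $\mathbf s$.*

For $N$ denoisers and $M$ noise levels, this gives at each of the levels

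$$E\,R_\sigma(\hat q,p_0)\le\min_{j\le N}R_\sigma(f_j,p_0)+\sigma^2\Lambda\,\frac{\log(MN)+2}{T+1}. \tag{8}$$

Missing data and likelihood comparisons can be added to the same list. One prior then competes with the maximum likelihood member of a model in likelihood, and with the best member for each listed corruption in restoration.

### 3.3 All comparisons at once

Theorem 2 bounds the expected error for each corruption. One may also want the prior actually obtained to be good for all of them together. For a finite list, this can be achieved by repeatedly increasing the likelihood.

Start from the uniform prior $q_1$, and split the sample into blocks. Given $q_i$, form the candidates $q_i$ and $q_i\,e^{G_j(q_i,\cdot)}$, normalized. Put a uniform distribution on the candidates, and let $q_{i+1}$ be the average of the Bayesian predictive distributions along block $i$. Output an iterate at random. Appendix C specifies the blocks and proves the next bound.

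**Theorem 3** *For $M$ comparisons, let $k=\log(M+1)$ and $H=\log|\mathcal S|>0$. For every $p_0$ on $\mathcal S$, the output $\tilde q$ satisfies*

$$E\max_{j\le M}\frac{[E_{p_0}\,g_j(\tilde q,\mathbf s)]_+}{\lambda_j}\le2\sqrt{\frac{Hk}{T+1}}+\frac{k+1}{T+1}. \tag{9}$$

With a fixed number of grey levels, $H$ is of order $n$. In denoising, the factors $\sqrt H$ and $\Lambda$ then multiply to about $n$. For $T\ge k$ and $\ell\le n$, the excess error per coordinate is $O(\sigma^2\sqrt{k\ell/T})$, independently of the dimension.

### 3.4 Relationship to earlier work

The two learning mechanisms are known. The fixed point in (6) is Levin's (1976) neutral measure. Its sequential use against competitors with different loss functions is due to Chernov and Vovk (2009). Theorem 3 combines boosting, as in Trevisan et al. (2009), with the progressive mixture (Yang and Barron, 1999). The aim of serving many losses with one predictor is called omniprediction (Gopalan et al., 2022). With Theorem 1(c), these tools give $n\log N/T$, the usual rate of aggregation (Tsybakov, 2003) for a loss of size $n$. The new ingredient is the $\sqrt n$ inequality, which makes the rate optimal for denoising and the case $T=0$ informative.

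Bounds on denoising regret at a fixed noise level appear in empirical Bayes (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). They use the Hellinger distance between the noisy distributions and are designed for a fixed dimension.

There is also work on combining denoisers without training data, for one known corruption. Leung and Barron (2006) obtain an excess of order $\sigma^2\log N$ for linear projections. Arbitrary methods can be combined by splitting the observation (Nemirovski, 2000), which raises the noise level. Weissman et al. (2005) compete with sliding-window rules on discrete channels. Donoho's (2002) Kolmogorov sampler attains twice the Bayes error in the settings he studies. Closest to our case $T=0$ is Ordentlich (2013), who combines two arbitrary denoisers for the binary symmetric channel with excess loss $o(n)$. We obtain the optimal order for $N$ arbitrary gaussian denoisers, and the combined methods at all noise levels are the posterior means of one prior.

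## 4 Case of gaussian noise

We now allow continuous signals and a continuum of corruptions. Fix $\rho\ge2$, and put $L=\log(n\rho(T+1))$. The two theorems of this section are proven in Appendix D. The first is our main result.

**Theorem 4** *Let $f_1,f_2,\ldots$ be any denoising methods, with $\sum_je^{-k_j}\le1$. There is an estimator $\hat q$ such that for every distribution $p_0$ on the cube, every $\sigma\in[1/\rho,\rho]$, every $\delta\in[0,1]$ and every $j$,*

$$E\,R_\sigma(\hat q,p_0)\le R_{\sigma\sqrt{1+\delta}}(f_j,p_0)+\frac{C\sigma^2}{T+1}\Big[\Lambda L+k_j\min\Big(\Lambda,\frac1\delta\Big)\Big]. \tag{10}$$

*If $T=0$, then $\hat q$ is a fixed prior, and (10) holds for each individual signal, with $r$ in place of $R$.*

Take $T=0$, and list all programs in a prefix-free language that define denoisers. With $\delta=0$, the prior competes with every $k$-bit program on every signal, up to $O(\sigma^2(k+L)/\sqrt n)$ per coordinate.

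For $k\le n$, the choice $\delta=\sqrt{k/n}$ gives an excess of $O(\sigma^2(\sqrt k+L)/\sqrt n)$ per coordinate, for the same prior. Thus all programs of length $o(n)$ are matched, if their noise variance is increased by a factor $1+o(1)$. Lengths of order $n$ are out of reach, because such a program can store any binary signal.

Next, let $\mathbf x=A\mathbf s+\mathbf z$, where $\mathbf z$ is standard gaussian and $A$ is any $n\times n$ matrix with $\|A\|\le\rho$, possibly singular. A method may now use both $\mathbf x$ and $A$, with $A$ rounded to a fixed net of mesh $e^{-CL}$. Let $R_A^*$ denote the error measured by $\|A(f-\mathbf s)\|^2$.

**Theorem 5** *Given $N$ such methods, put $k=\log N+n^2L$. There are estimators $\hat q$ and $\tilde q$ such that for every $p_0$ on the cube,*

$$\sup_{A,j}\;E\,[R_A(\hat q,p_0)-R_A(f_j,p_0)]\le\frac{Cnk}{T+1}, \tag{11}$$

$$E\,\sup_{A,j}\;[R^*_A(\tilde q,p_0)-R^*_A(f_j,p_0)]_+\le C\Lambda\Big(\sqrt{\frac{nLk}{T+1}}+\frac k{T+1}\Big). \tag{12}$$

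If the methods are the weight settings of a network, $\log N$ is proportional to its size in bits. One prior then matches that network retrained for each linear inverse problem, from polynomially many samples of an arbitrary distribution.

## 5 Limits of the approach

The rate in (8) is not a cost of using a prior, or of not knowing the noise level. The following lower bound is proven in Appendix E.

**Theorem 6** *Let $\sigma=1/2$, let $n$ be sufficiently large, and assume $N\ge2$ and $T+1\le e^{n/32}$. There is a model of at most $N$ distributions on $\{0,1\}^n$ with the following property. For any procedure that computes a denoiser $\hat f$ from $T$ clean signals, some $p_0$ in the model satisfies*

$$E\,R_\sigma(\hat f,p_0)\ge R_\sigma(p_0,p_0)+c\,\min\Big(n,\frac{\sqrt n\,\log N}{T+1}\Big). \tag{13}$$

Take the posterior means of this model as competitors. Errors never exceed $n$, so (8) with $M=1$ and (13) agree up to a factor $O(\sqrt\ell)$. For $T=0$ they agree up to a constant.

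The proof also gives priors with $D(p\|q)\le b\log2$ and $\mathcal E_\sigma(p,q)\ge cb\sqrt n$, for every integer $1\le b\le\sqrt n$. So the order of (3) is sharp. A likelihood deficit of $o(\sqrt n)$ guarantees a vanishing excess error per coordinate, while a deficit of order $\sqrt n$ does not. In particular, a vanishing deficit per coordinate is not enough.

Finally, some restriction on the family of corruptions is needed.

**Example 2** Let $p_0$ be uniform on the points $(i/d,\theta_i)$, $i=1,\ldots,d$, where the $\theta_i$ are unknown bits. A corruption reveals the first coordinate, and hides the second when $i$ belongs to a set $I$. Consider the two methods that fill in a hidden value by $b=0$ and by $b=1$. For $I=\{i:\theta_i=b\}$, method $b$ makes no error. A prior, however, fills in a value that does not depend on $I$. If the bits are uniformly random, its expected errors on these two corruptions sum to at least $(1-T/d)/4$. Since $d$ is arbitrary, no sample size suffices for all corruptions.

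## 6 Conclusion

Within an imperfect model, the optimal prior depends on the corruption. We have shown that a prior outside the model can compete with all these optima, and with arbitrary restoration methods as well. In gaussian denoising it does so at the minimax rate, up to logarithmic factors.

The analysis also clarifies the role of likelihood. Maximum likelihood in a fixed model can be poor for restoration, as Hyvärinen argued. But any method that restores clearly better than a prior shows how to increase the likelihood of that prior, and Theorem 1 says by how much.

Three questions remain: whether the logarithmic factors can be removed, whether the simultaneous bound (9) can be improved to order $1/T$, and for which collections of methods such priors can be computed efficiently.

## A Proof of Theorem 1

**(a)** By scaling, take $\sigma=1$. Let $P$ and $Q$ be the laws of $(\mathbf s,\mathbf x)$, $\mathbf x=\mathbf s+\mathbf z$, under the two priors, and let $\bar p,\bar q$ be the densities of $\mathbf x$. Put

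$$u(\mathbf s)=\frac{dp}{dq},\qquad v(\mathbf x)=\frac{\bar p}{\bar q}=E_Q\{u\mid\mathbf x\},\qquad h=\log v,\qquad \xi=\|\mathbf z\|^2-n .$$

We have $\nabla h=\mathbf m_p-\mathbf m_q$ and $\bar p\,\nabla h=\nabla\bar p-v\nabla\bar q$. Therefore

$$\mathcal E=\int\bar p\,\|\nabla h\|^2=\int\nabla\bar p\cdot\nabla h-\int\nabla\bar q\cdot\nabla v=\int v\,\Delta\bar q-\int h\,\Delta\bar p .$$

There are no boundary terms, because bounded supports make $h$, $\nabla\log\bar p$ and $\nabla\log\bar q$ grow at most linearly, while $\bar p$ has gaussian tails.

The Laplacian of the gaussian density is $\xi$ times that density. Hence $\mathcal E=E_Q\{\xi(v-u\log v)\}$. Since $\xi$ has mean zero and is independent of $\mathbf s$, we may add $u\log u-u$ inside the parentheses. This gives the identity

$$\mathcal E=E_Q\{\xi\chi\},\qquad \chi=u\log\frac uv-u+v\ge0 . \tag{14}$$

Here $E_Q\chi=D-D(\bar p\|\bar q)$, so both $E_Q\chi$ and $D(\bar p\|\bar q)$ are at most $D$.

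It remains to control large values of $\xi$. Let $\alpha=\min(1/4,\sqrt{\ell/n})$ and $\zeta=(\xi-4\ell/\alpha)_+$. The chi-square generating function gives

$$\log Ee^{\alpha\xi}=-\alpha n-\tfrac n2\log(1-2\alpha)\le2n\alpha^2\le2\ell .$$

Thus $Ee^{\alpha\zeta}\le1+e^{-2\ell}$. In particular, $\alpha E\zeta\le1$ and $\alpha^2E\zeta^2\le2e^{-2\ell}$.

With $\phi(u)=u\log u-u+1$ and $h_-=\max(-h,0)$, we have $\chi\le\phi(u)+uh_-+v$. We bound the three contributions to $\alpha E_Q\{\zeta\chi\}$.

- By independence, $\alpha E_Q\{\zeta\phi(u)\}=\alpha D\,E\zeta\le D$.
- Since $P(h<-a)\le e^{-a}$, we have $E_Ph_-^2\le2$. By Cauchy–Schwarz, $\alpha E_Q\{\zeta uh_-\}=\alpha E_P\{\zeta h_-\}\le2e^{-\ell}$.
- By the variational inequality for relative entropy, $\alpha E_Q\{\zeta v\}\le E_Q\{v\log v\}+\log Ee^{\alpha\zeta}\le D+e^{-2\ell}$.

Using $\xi\le4\ell/\alpha+\zeta$ in (14), we obtain

$$\alpha\mathcal E\le(4\ell+2)D+3e^{-\ell}\le6\ell(D+e^{-\ell}).$$

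Since $6\ell/\alpha=\max(24\ell,6\sqrt{n\ell})$, this proves (3).

**(b)** Let $O$ be the observed set, and let $F(O)\in[0,D]$ be the divergence between the marginals of $p$ and $q$ on $O$. Differentiating $EF(O)$ with respect to $\beta$ in two ways, as in the Margulis–Russo formula, gives

$$\sum_iE\{F(O\cup\{i\})-F(O\setminus\{i\})\}=\frac{\mathrm{cov}(|O|,F(O))}{\beta(1-\beta)}\le\frac D2\sqrt{\frac n{\beta(1-\beta)}} .$$

By the chain rule and Pinsker's inequality, term $i$ is at least twice the mean squared difference between the posterior means of $s_i$, given that $s_i$ is missing. It is missing with probability $1-\beta$, and observed coordinates contribute nothing to $\mathcal E$. Multiplying by $(1-\beta)/2$ proves the claim.

**(c)** The distance $\|\mathbf m_p-\mathbf m_q\|$ is at most $\sqrt n$ times the total variation distance between the posteriors. By the chain rule, their expected divergence is at most $D$. Pinsker's inequality completes the proof. ∎

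## B Proof of Theorem 2

Fix $t$, and write

$$F(q,\mathbf s)=\frac{\sum_jw_j(t)\,e^{G_j(q,\mathbf s)}}{\sum_jw_j(t)} .$$

By (5), $\sum_{\mathbf s}q(\mathbf s)F(q,\mathbf s)\le1$. Consider the compact convex set of priors with $q(\mathbf s)\ge(1-e^{-\eta})/|\mathcal S|$ for all $\mathbf s$. On this set, (5) bounds the $e^{G_j}$ uniformly in $j$, so $F$ is continuous. Define

$$\Phi(q)(\mathbf s)=e^{-\eta}q(\mathbf s)F(q,\mathbf s)+\frac{a(q)}{|\mathcal S|},$$

where $a(q)\ge1-e^{-\eta}$ is chosen to make the total mass one. Then $\Phi$ maps the set continuously into itself, and Brouwer's theorem gives a fixed point $q_t$. It satisfies $q_t\ge e^{-\eta}q_tF(q_t,\cdot)$, which is (6).

Introduce an additional independent signal $\mathbf s(T+1)$. The total weight starts at no more than 1, and by (6) it grows by a factor of at most $e^\eta$ in each step. After $T+1$ steps it is at most $e$. The same is then true of each single weight, so

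$$\sum_{t=1}^{T+1}G_j(q_t,\mathbf s(t))\le k_j+1,\qquad\text{that is,}\qquad\sum_{t=1}^{T+1}g_j(q_t,\mathbf s(t))\le\lambda_j(k_j+2).$$

This holds for every sequence of signals, which proves the assertion for $T=0$. Since $\mathbf s(t)$ is independent of $q_t$, taking expectations gives (7). ∎

## C Proof of Theorem 3

Use $B=\lceil\sqrt{H(T+1)/k}\,\rceil$ blocks of $W=\lfloor T/B\rfloor$ signals, so that $W+1\ge(T+1)/B$. The output is uniform among $q_1,\ldots,q_B$. Put $G_0=0$, and define

$$\mathcal L(q)=E_{p_0}\log q(\mathbf s),\qquad \Gamma_i=\max_{0\le j\le M}E_{p_0}G_j(q_i,\mathbf s)\ge0 .$$

By (5), the normalizing constant of each candidate is at most one. So some candidate in round $i$ has expected log-likelihood at least $\mathcal L(q_i)+\Gamma_i$.

Condition on $q_i$, and append one independent signal to block $i$. The product of the $W+1$ successive predictive probabilities is the mixture probability of these signals. It is at least $e^{-k}$ times their probability under any candidate. The prior $q_{i+1}$ is the average of these $W+1$ predictive distributions, none of which uses the appended signal. Taking logarithms and expectations, and using concavity, gives

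$$E\{\mathcal L(q_{i+1})\mid q_i\}\ge\mathcal L(q_i)+\Gamma_i-\frac k{W+1}.$$

Now $\mathcal L(q_1)=-H$ and $\mathcal L(q_{B+1})\le0$. Summing over the rounds,

$$\frac1B\sum_{i=1}^BE\,\Gamma_i\le\frac HB+\frac{kB}{T+1}\le2\sqrt{\frac{Hk}{T+1}}+\frac k{T+1}.$$

Finally, $[E_{p_0}g_j(q_i,\mathbf s)]_+/\lambda_j\le\Gamma_i+\eta$ for all $j$. ∎

## D Proofs of Theorems 4 and 5

**Rounding.** All the errors $r$ and $r^*$ that occur are Lipschitz in the signal and in $\sigma$ or $A$. The constant is at most $(n\rho)^C$, uniformly over methods and priors, as we now check.

For a fixed measurable method, the error is the integral of a bounded function, Lipschitz in these parameters, against a gaussian law. By Pinsker's inequality, that law is Lipschitz in total variation.

For a posterior mean, fix $\mathbf z$ and write the posterior of $\mathbf s'$ as proportional to

$$q(\mathbf s')\exp\big(\mathbf z\cdot A(\mathbf s'-\mathbf s)-\tfrac12\|A(\mathbf s'-\mathbf s)\|^2\big).$$

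The derivative of its mean with respect to $(A,\mathbf s)$ is the posterior covariance of $\mathbf s'$ with the derivative of the exponent. It is therefore at most $(n\rho)^C(1+\|\mathbf z\|)$. White noise corresponds to $A=I/\sigma$.

Let $\mathcal S$ be a grid in the cube of mesh $\tau=e^{-C_0L}$, with $C_0$ a sufficiently large absolute constant, and round the training signals to it. Then $\log|\mathcal S|\le CnL$. Rounding the signal and the corruption parameters to mesh $\tau$ changes each error by at most $1/(\rho^2(T+1))$. This is absorbed in (10)–(12).

**Proof of Theorem 4.** Index the noise level by $t=1/\sigma^2$, and take a grid of mesh $\tau$ in $[1/(2\rho^2),\rho^2]$. The optimal error $R_t(p,p)$ is nonincreasing in $t$, since noise can always be added. For $t'<t$, let $\bar r(q,\mathbf s)$ be the average of $r_u(q,\mathbf s)$ over $u\in[t',t]$. For each pair of grid points we use three kinds of comparisons.

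1. The difference $r_t(q,\mathbf s)-r_{t'}(f_j,\mathbf s)$, where $t'=t$ is also allowed. Since $R_{t'}(f_j,p)\ge R_t(p,p)$, its expectation under $p$ is at most $\mathcal E_t(p,q)$. Its rate is $\Lambda/t$, by (3).
2. The difference $r_t(q,\mathbf s)-\bar r(q,\mathbf s)$. Since $R_u(q,p)\ge R_t(p,p)$ for $u\le t$, it also has rate $\Lambda/t$.
3. The difference $\bar r(q,\mathbf s)-r_{t'}(f_j,\mathbf s)$. Since $R_{t'}(f_j,p)\ge R_u(p,p)$ for $u\ge t'$, its expectation is at most the average of $\mathcal E_u(p,q)$ over $[t',t]$. Its rate is $2/(t-t')$, by (2).

There are at most $e^{CL}$ pairs. So we may assign code length $k_j+CL$ to the first and third kinds, and $CL$ to the second. The second kind compares the prior with itself, which is why its code length does not contain $k_j$. Apply Theorem 2 to this list.

Given $\sigma$ and $\delta$, let $t$ and $t'$ be the rounded values of $1/\sigma^2$ and $1/(\sigma^2(1+\delta))$. If $\delta\le1/\Lambda$, the first kind gives (10). If $\delta>1/\Lambda$, then $t-t'\ge\delta/(4\sigma^2)$ for large $C_0$. Adding the bounds for the second and third kinds gives an excess of at most

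$$\frac{C\sigma^2}{T+1}\Big[\Lambda L+\frac{k_j+L}\delta\Big],$$

and $L/\delta\le\Lambda L$. The assertion for $T=0$ follows by taking $p_0$ to be a point mass. ∎

**Proof of Theorem 5.** The matrices with $\|A\|\le\rho$ have a $\tau$-net in operator norm with at most $(3\rho/\tau)^{n^2}$ points. Use one comparison for each net point and each method, so that the logarithm of their number is at most $Ck$. Theorem 2 with rate $n/2$ gives (11).

For (12), apply (1) and Theorem 1(a) to the laws of $A\mathbf s$. Their divergence is at most $D(p\|q)$, so the differences of the errors $r^*_A$ are comparisons with rate $\Lambda$. Now use Theorem 3 with $H\le CnL$. ∎

## E Proof of Theorem 6

The proof uses the fact that a random code passes from decodable to undecodable within $O(\sqrt n)$ bits; see Polyanskiy et al. (2010). We derive the crude form that is needed.

**Random codes.** Let $d=\lfloor n/2\rfloor$. Draw $2^\kappa$ independent uniform words in $\{0,1\}^d$, choose one uniformly, and add gaussian noise with $\sigma=1/2$. Let $\mu(\kappa)$ be the minimum mean squared error when the code is known, averaged over codes.

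Let $\bar p$ be the density of a noisy uniform word, and put $\iota(\mathbf s,\mathbf x)=\log_2[p(\mathbf x|\mathbf s)/\bar p(\mathbf x)]$. For the chosen word, $\iota$ is a sum of $d$ independent, identically distributed terms of finite variance. Their mean $I$ lies in $(0,1/2]$, by the gaussian capacity bound. By Chebyshev's inequality, there is a constant $a$ such that $|\iota-dI|\le a\sqrt n$ with probability at least $1-1/400$.

Suppose $\kappa\le dI-(a+1)\sqrt n$. Decode to a word with $\iota\ge dI-a\sqrt n$. An independent word has $E2^\iota=1$, so some wrong word passes this test with probability at most $2^{-\sqrt n}$. Hence $\mu(\kappa)\le d/100$.

Suppose instead that $dI+(a+1)\sqrt n\le\kappa\le0.55d$. On the event $\iota\le dI+a\sqrt n$, we have $p(\mathbf x|\mathbf s)\le2^{\kappa-\sqrt n}\bar p(\mathbf x)$. Summing over the indices shows that any decoder, even a randomized one, finds the chosen index with probability at most $1/400+2^{-\sqrt n}\le1/100$.

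By Hoeffding's inequality, another word lies within Hamming distance $d/20$ of the chosen one with probability at most $2^{0.55d}e^{-0.405d}\le1/100$. A draw from the posterior therefore has mean squared error at least $0.98\,d/20$. This error equals $2\mu(\kappa)$, so $\mu(\kappa)\ge d/50$.

For an integer $1\le b\le\sqrt n$, we can pass from the first range to the second in at most $C\sqrt n/b$ steps of size $b$. So some integer $\kappa$ satisfies

$$\mu(\kappa+b)-\mu(\kappa)\ge cb\sqrt n . \tag{15}$$

Split a code of size $2^{\kappa+b}$ by index into $2^b$ equal parts. If $q$ is uniform on the code and $p$ is uniform on one part, then $D(p\|q)\le b\log2$. The average of $\mathcal E_\sigma(p,q)$ over codes and parts is the left side of (15). This proves the sharpness claim of Section 5.

**The model.** Put

$$k=\lfloor\log_2N\rfloor,\qquad J=\min(k,T+1),\qquad b=\lfloor\min(k/J,\sqrt n)\rfloor ,$$

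and choose $\kappa$ as in (15).

The other $n-d$ coordinates carry a label $i\in\{0,\ldots,J\}$. Represent the labels by binary words at mutual Hamming distance at least $n/8$. The greedy construction gives at least $e^{n/16}$ such words, which is enough. By the union bound, the label is recovered from the noisy signal except with probability $Je^{-n/16}$.

For $\boldsymbol\theta\in\{1,\ldots,2^b\}^J$, define $p_{\boldsymbol\theta}$ as follows. Each label $i\ge1$ has probability $1/(2(T+1))$, and is accompanied by a uniform word from part $\theta_i$ of the code. Label 0 has the remaining probability, and is accompanied by the zero word. The model has at most $2^{bJ}\le N$ members.

Average over the code and a uniform $\boldsymbol\theta$, and let $\pi=J/(2(T+1))$. Decoding the label first shows that the average of $R_\sigma(p_{\boldsymbol\theta},p_{\boldsymbol\theta})$ is at most

$$\pi\mu(\kappa)+nJe^{-n/16}.$$

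For a lower bound on any procedure, reveal to it the label $i$ of the test signal, and also $\theta_i$ if this label occurred in training. The probability that $i\ge1$ and that $i$ did not occur is

$$\pi\Big(1-\frac1{2(T+1)}\Big)^T\ge\frac\pi2 .$$

On this event, $\theta_i$ is independent of the training sample, so the word is uniform on the whole code. Hence the average error is at least

$$\pi\mu(\kappa)+\frac\pi2\,[\mu(\kappa+b)-\mu(\kappa)].$$

By (15) and $T+1\le e^{n/32}$, the two averages differ by at least $cJb\sqrt n/(T+1)$. Moreover, $Jb\ge\frac12\min(k,(T+1)\sqrt n)$.

For each fixed code, the lower bound before averaging does not depend on the procedure. So one code attains the average difference against all procedures. For each procedure, some $\boldsymbol\theta$ then satisfies (13). ∎

## References

Alberti, G. S., De Vito, E., Lassas, M., Ratti, L., and Santacesaria, M. (2021). Learning the optimal Tikhonov regularizer for inverse problems. arXiv:2106.06513.

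Chernov, A. and Vovk, V. (2009). Prediction with expert evaluators' advice. In *Proc. Int. Conf. on Algorithmic Learning Theory*.

Donoho, D. L. (2002). The Kolmogorov sampler. Technical report, Stanford University.

Ghosh, S., Ignatiadis, N., Koehler, F., and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. In *Proc. Innovations in Theoretical Computer Science*.

Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. on Signal Processing*, 59(5):2405–2410.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. of Machine Learning Research*, 6:695–709.

Hyvärinen, A. (2006). Optimal approximation of signal priors. Manuscript. Published in *Neural Computation*, 20(12), 2008.

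Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37(4).

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. on Information Theory*, 52(8).

Levin, L. A. (1976). Uniform tests of randomness. *Soviet Mathematics Doklady*, 17.

Liang, W., Wen, C., and Lu, J. (2026). The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*. Springer.

Ordentlich, E. (2013). Denoising as well as the best of any two denoisers. In *Proc. IEEE Int. Symposium on Information Theory*.

Polyanskiy, Y., Poor, H. V., and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. on Information Theory*, 56(5).

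Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics*, 48(2).

Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. IEEE Conf. on Computational Complexity*.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Proc. Conf. on Learning Theory*.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. on Information Theory*, 56(8).

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. (2005). Universal discrete denoising: known channel. *IEEE Trans. on Information Theory*, 51(1).

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5).
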